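\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,cite}

\newcommand{\E}{\mathbb{E}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\mus}{\mu_{\mathrm{s}}}
\newtheorem{theo}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{corol}{Corollary}

\begin{document}

\title{On Coding Across Files for Maximum Service Rate in Distributed Storage Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
When users reach a random subset of storage nodes and waiting times are exponential, replicating a file gives a higher average service rate than spreading it with an erasure code. We ask when replication remains optimal if many files may be coded together. We answer this for every access model that is invariant under permutations of the nodes, assuming independent, equally large and equally popular files. Any allocation and any code, linear or not, is allowed, and a request ends when the responding nodes form a recovery set of its file. For $N$ nodes and an integer budget of between $2$ and $N-1$ copies per file, replication is optimal for all numbers of files exactly when none of $N-1$ explicit XOR schemes beats it. Under fixed-size access, this holds if and only if a user reaches at most three nodes. Under probabilistic access with $N\ge4$, it holds if and only if the mean number of nodes reached is at most an explicit threshold, which tends to $2.5569\ldots$ as $N$ grows.
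\end{abstract}

\section{Introduction}
A distributed storage system (DSS) keeps redundant data so that a user can download a file although some nodes are out of reach and others are slow. The storage budget is limited, and how it is spent determines both whether a request can be served and how quickly.

Allocations have been studied for their recovery probability \cite{leong2012,sardari2010} and for their recovery delay \cite{leong2011}. Noori, Soljanin and Ardakani \cite{noori2016} combined the two concerns in the average service rate $\mus$. This is the reciprocal of the mean download time from the accessed nodes, averaged over the random set of accessed nodes. For exponential waiting times, they proved that replication maximizes $\mus$ among quasi-symmetric allocations under both fixed-size and probabilistic access. The conclusion can change when the service time scales with the amount of data \cite{peng2021}.

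These works consider one file. A DSS normally holds many, and a block that mixes several files can be useful to requests for each of them. Coding across files has been studied through the service rate region \cite{aktas2021}, which measures the load a system can carry rather than download time. Closer to our problem is random access in DNA storage \cite{barlev2025}, where one counts the uniform draws of coded symbols needed to decode a given information symbol. If all $N$ nodes are accessed and each responds at rate $\mu$, the expected count is $N\mu$ times the mean download time. It is therefore already known that mixing can help under full access. For example, $(a,b,a,b,a+b)$ needs about $1.917$ draws instead of $2$ \cite{gruica2024,boruchovsky2025}. For $k$ symbols, fountain codes asymptotically need about $0.7869k$ draws \cite{hofmeister2026}, and symmetric linear ensembles need at least $\pi k/4$ \cite{hofmeister2026,barlev2026}. The general bound $(k+1)/2$ of \cite{barlev2025} leaves a factor of about two from uncoded storage.

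None of these results says when mixing \emph{cannot} help. Under partial access, a mixed block may be wasted because the nodes needed to decode it are out of reach, whereas every accessed replica contributes. How much access does it take for coding across files to pay? To our knowledge, this question has not been considered.

In this work, we answer it exactly for independent, equally large and equally popular files, exponential waiting times, and any symmetric access model. The converse allows arbitrary allocations and nonlinear codes, with recovery defined by sets of nodes as in \cite{noori2016}. Let $R$ be the number of accessed nodes. In both access models of \cite{noori2016}, the condition for replication to be optimal turns out to be
\begin{equation}\label{eq:criterion}
\E\Bigl[\frac{R(R-3)}{R+1}\Bigr]\le 0 .
\end{equation}
When \eqref{eq:criterion} fails, a scheme made of replicas and XORs does strictly better, at every integer budget from $2$ to $N-1$, once there are enough files.

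The proof tracks the recovery sets in which two or more nodes are indispensable. We show that each such set costs a definite amount of storage and adds at most a definite amount of service rate. One family of codes meets both estimates at once, which makes the criterion exact.

Section~\ref{sec:model} describes the model and the problem. Section~\ref{sec:analysis} proves the two estimates. Section~\ref{sec:optimal} gives the matching codes and specializes the criterion to fixed-size and probabilistic access, with numerical examples. Section~\ref{sec:conc} concludes.

\section{System Model and Problem Definition}\label{sec:model}
We keep the access and service models of \cite{noori2016} and enlarge the storage model.

\subsection{Storage Model}
The nodes are indexed by $\cN=\{1,\ldots,N\}$, where $N\ge2$. There are $K$ independent, uniformly distributed files $W_1,\ldots,W_K$ of the same size, which may be split into equal pieces as needed. Storage and entropy are measured in units of one file. A \emph{scheme} stores at node $i$ an arbitrary function $Y_i$ of the files. It has \emph{budget} $m$ if it uses at most $mK$ units in total, so that
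\begin{equation}\label{eq:budget}
\sum_{i\in\cN}H(Y_i)\le mK .
\end{equation}
Different nodes may store different amounts.

Write $Y_S=(Y_i)_{i\in S}$. A set $S\subseteq\cN$ is a \emph{recovery set} of file $j$ if $H(W_j\mid Y_S)=0$. Thus recovery is a property of the set of nodes and does not depend on the stored values. The family $\Gamma_j$ of recovery sets is closed under taking supersets and does not contain $\emptyset$. We call any family with these two properties \emph{monotone}.

\subsection{Data Access Model}
A request is for a uniformly chosen file, and it reaches an independent random set $\cA\subseteq\cN$. The access model is \emph{symmetric} if, given $R=|\cA|$, all sets of that size are equally likely. Each node is then accessed with probability $q=\E R/N$, which we assume to be positive. The two main examples are the following.

\subsubsection{Fixed-size access}
The size $R$ equals a constant $r$.

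\subsubsection{Probabilistic access}
Access to each node fails independently with probability $p<1$. Here $R$ is binomial and $q=1-p$.

\subsection{Service Model}
The accessed nodes respond after independent exponential times of rate $\mu$, and transmission time is negligible. A request ends when the nodes that have responded form a recovery set of its file. For a monotone family $\Gamma$, let $\phi(\Gamma,\cA)$ be the reciprocal of the mean time until this happens when $\mu=1$. We set $\phi(\Gamma,\cA)=0$ if $\cA\notin\Gamma$.

\subsection{Problem Definition}
The average service rate of a scheme is
\begin{equation}\label{eq:mus}
\mus=\frac{\mu}{K}\sum_{j=1}^K\E\,\phi(\Gamma_j,\cA).
\end{equation}
Under replication, $\phi$ is the number of accessed copies. Replication with $mK$ copies in total therefore gives $\mus=\mu mq$, as in \cite{noori2016}.

Coding each file separately cannot exceed this value. Indeed, let node $i$ hold $x_i$ units for a given file, and let $T$ be the download time from a recovery set $\cA$. Each node responds by time $T$ with probability at most $\mu\E T$, and at least one unit must be collected. Hence $1/\E T\le\mu\sum_{i\in\cA}x_i$, and averaging gives $\mus\le\mu mq$.

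We say that \emph{replication is optimal at budget $m$} if $\mus\le\mu mq$ for every $K$ and every scheme of budget $m$. Our goal is to find the access models for which this holds.

\section{Analysis of $\mus$}\label{sec:analysis}
In this section, we bound the storage and the service rate of a scheme in terms of the same statistics of its recovery sets.

Let $\Gamma$ be monotone. A node $i$ is a \emph{holder} if $\{i\}\in\Gamma$. It is \emph{critical} in $S\in\Gamma$ if $S\setminus\{i\}\notin\Gamma$. Let $\kappa(S)$ be the number of critical nodes in $S$, and define
\begin{equation}\label{eq:weight}
\omega(S)=\frac{\kappa(S)-1}{|S|-1}
\quad\text{if } S\in\Gamma \text{ and }\kappa(S)\ge2,
\end{equation}
with $\omega(S)=0$ otherwise. A set that contains a holder has at most one critical node, so its weight $\omega$ is zero. For a set $\cB$ of nodes, let $d(\cB)$ be its number of holders, and let $\omega_k(\cB)$ be the average of $\omega$ over its $k$-subsets.

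Let $f_k$ be the fraction of $k$-subsets of $\cB$ that lie in $\Gamma$. Let $e_k$ be the fraction that lie in $\Gamma$ and have no critical node. A $k$-set $S\in\Gamma$ has $k-\kappa(S)$ subsets of size $k-1$ in $\Gamma$, and a $k$-set outside $\Gamma$ has none. Averaging over $S$ gives
\[
kf_{k-1}-(k-1)f_k=e_k-(k-1)\,\omega_k(\cB).
\]
Equivalently, for $2\le k\le|\cB|$,
\begin{equation}\label{eq:count}
\frac{f_k}{k}-\frac{f_{k-1}}{k-1}
=\frac{\omega_k(\cB)}{k}-\frac{e_k}{k(k-1)} .
\end{equation}

We begin with storage. The proof sums Han's inequality \cite{han1978} over set sizes, an idea used for threshold recovery in priority encoding \cite{albanese1996} and multilevel diversity coding \cite{yeung1999}. A superscript $j$ refers to the family $\Gamma_j$.

\begin{lem}\label{lem:storage}
Every scheme of budget $m$ satisfies
\begin{equation}\label{eq:storage}
mK\ge\sum_{j=1}^K\Bigl(d^j(\cN)+N\sum_{\ell=2}^N\frac{\omega^j_\ell(\cN)}{\ell}\Bigr).
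\end{equation}
\end{lem}

\begin{IEEEproof}
Fix $S$ with $|S|=k\ge2$. Let $D$ be the set of files recoverable from $S\setminus\{i\}$ for every $i\in S$. Han's inequality, conditioned on these files, states that
\[
\sum_{i\in S}H(Y_{S\setminus\{i\}}\mid W_D)\ge(k-1)H(Y_S\mid W_D).
\]
Removing the conditioning raises each entropy by exactly $H(W_D)=|D|$. Thus
\[
\sum_{i\in S}H(Y_{S\setminus\{i\}})-(k-1)H(Y_S)\ge|D| .
\]
Let $h_k$ be the average of $H(Y_S)$ over $k$-sets. Averaging the last inequality, with $\cB=\cN$, gives
\[
\frac{h_{k-1}}{k-1}-\frac{h_k}{k}\ge\sum_j\frac{e^j_k}{k(k-1)} .
\]
We sum over $k=2,\ldots,N$ and use \eqref{eq:count} to obtain
\[
h_1-\frac{h_N}{N}\ge\sum_j\Bigl(f^j_1-\frac{f^j_N}{N}
+\sum_{\ell=2}^N\frac{\omega^j_\ell(\cN)}{\ell}\Bigr).
\]
The nodes together determine $\sum_jf^j_N$ independent files, so $h_N\ge\sum_jf^j_N$. Also $Nf^j_1=d^j(\cN)$, and $Nh_1\le mK$ by \eqref{eq:budget}. This proves \eqref{eq:storage}.
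\end{IEEEproof}

For the service rate, the following case is the benchmark. Among $r$ accessed nodes, $r-\ell$ are holders and the other $\ell\ge2$ form a minimal recovery set. If $r>\ell$, a holder ends the request with probability $1-1/\binom r\ell$. This probability is also $r-\ell$ times the mean download time. If $r=\ell$, the mean time is the harmonic number $H_\ell$. The service rate is therefore
\begin{equation}\label{eq:rho}
\rho_\ell(r)=
\begin{cases}
\dfrac{r-\ell}{1-1/\binom r\ell}, & r>\ell,\\[8pt]
1/H_\ell, & r=\ell .
\end{cases}
\end{equation}
We set $\rho_\ell(r)=0$ for $r<\ell$.

Now consider any monotone family and an accessed set $\cA$ of size $r$. Let $\cB\subseteq\cA$ consist of the $n=r-d(\cA)$ nodes that are not holders. Suppose that $\cB\in\Gamma$, so $n\ge2$, and define $f_k$ relative to $\cB$. The first $k$ responses all come from $\cB$ with probability $c_k=\binom nk/\binom rk$. The wait for the next response has mean $1/(r-k)$ and is independent of the order of the responses. Hence $\phi(\Gamma,\cA)=1/\tau(f)$, where
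\begin{equation}\label{eq:tau}
\tau(f)=\sum_{k=0}^{n-1}(1-f_k)\frac{c_k}{r-k}.
\end{equation}
We first bound $1/\tau$ on some special sequences, which need not come from monotone families.

\begin{lem}\label{lem:profile}
Let $2\le\ell\le n\le r$ and $1/n\le a\le1/\ell$. Define $g^{\ell,a}_k=0$ for $k<\ell$ and $g^{\ell,a}_k=\min(1,ka)$ for $k\ge\ell$. Then
\begin{equation}\label{eq:profile}
\frac1{\tau(g^{\ell,a})}\le r-n+\ell a\,c_\ell\,\rho_\ell(r).
\end{equation}
\end{lem}

\begin{IEEEproof}
Between reciprocals of consecutive integers, $g=g^{\ell,a}$ is affine in $a$, so the left side of \eqref{eq:profile} is convex in $a$. It therefore suffices to take $a=1/z$ for an integer $z$ with $\ell\le z\le n$. Write $\tau=\tau(g)$, $b=r-\ell$ and $I=z-\ell\le b$. If $b=0$, then $\tau=H_\ell$ and equality holds. Assume $b\ge1$.

Put $w_i=c_{\ell+i}/c_\ell=\binom{n-\ell}{i}/\binom bi$ for $0\le i\le b$, and $w_i=0$ for $i>b$. While $w_i$ is positive, the ratio $w_{i+1}/w_i$ is at most one and nonincreasing in $i$. Thus $w$ is nonincreasing and $w_xw_i\ge w_{x+i}$. Let $J=w_1+\cdots+w_I$.

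Since $c_k-c_{k+1}=(r-n)c_k/(r-k)$, summation by parts in \eqref{eq:tau} gives
\[
1-(r-n)\tau=\sum_{k=1}^n(g_k-g_{k-1})c_k=\frac{c_\ell(\ell+J)}{z}.
\]
With $P_0=1/\binom r\ell$, the claim \eqref{eq:profile} is therefore equivalent to
\begin{equation}\label{eq:goal}
b\tau\ge(1-P_0)\Bigl(1+\frac J\ell\Bigr).
\end{equation}

Take sets $\cB_0\subseteq\cB\subseteq\cA$ of sizes $\ell,n,r$, and order $\cA$ uniformly at random. Let $X$ be the number of nodes outside $\cB_0$ among the first $\ell$. Then
\[
P_x:=\Pr(X=x)=\binom\ell x\binom bxP_0,\qquad c_\ell=\E\,w_X .
\]
Among the first $\ell$ nodes, count those that lie outside $\cB_0$ and are preceded only by nodes of $\cB$. Position $k+1$ is counted with probability at most $c_kb/(r-k)$. Given $X>i$, the $(i+1)$th node outside $\cB_0$ is counted with probability $w_i$. Hence
\[
b\sum_{k<\ell}\frac{c_k}{r-k}\ge\E\sum_{0\le i<X}w_i .
\]
For $0\le i<I$, the term $k=\ell+i$ of \eqref{eq:tau} is at least $(I-i)c_\ell w_i/(zb)$. Using $c_\ell w_i\ge\E\,w_{X+i}$, we get
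\begin{equation}\label{eq:btau}
b\tau\ge\E\Bigl[\sum_{0\le i<X}w_i+\sum_{i=0}^{I-1}\frac{I-i}{z}\,w_{X+i}\Bigr].
\end{equation}
If $I=0$, the right side is at least $1-P_0$, which is \eqref{eq:goal}.

Let $I\ge1$. For $X\in\{0,1\}$, the bracket in \eqref{eq:btau} is at least
\[
X+\sum_{i=1}^I\frac{I+1-i}{z}\,w_i .
\]
For $X\ge2$, it is at least
\[
1+w_1+\sum_{i=2}^I\frac{I+2-i}{z}\,w_i .
\]
In both expressions the coefficients of $w_1,\ldots,w_I$ are nonincreasing. By Chebyshev's sum inequality, we may replace them by their mean. With $Q=\Pr(X\ge2)$, this yields
\[
b\tau\ge1-P_0+J\Bigl(\frac{I+1}{2z}+Q\,\frac{z-1}{zI}\Bigr).
\]
So \eqref{eq:goal} follows if
\begin{equation}\label{eq:last}
\frac{\ell(I+1)}2+Q\,\frac{\ell(z-1)}{I}+zP_0\ge z .
\end{equation}
The first term is at least $z-1$, because $(\ell-2)(I-1)\ge0$. Moreover, $\ell(z-1)/I\ge2+2/b$ and $z\ge\ell+1$. Since $1=P_0+\ell bP_0+Q$, it is enough to show that
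\[
(1+2/b)\,Q\ge\ell(b-1)P_0 .
\]
This is trivial for $b=1$. For $b\ge2$, it follows from $Q\ge P_2\ge\ell b(b-1)P_0/4$ and $b+2\ge4$.
\end{IEEEproof}

We can now bound the service rate of an arbitrary family.

\begin{lem}\label{lem:rate}
For every monotone family $\Gamma$ and every set $\cA$ of $r$ nodes,
\begin{equation}\label{eq:rate}
\phi(\Gamma,\cA)\le d(\cA)+\sum_{\ell=2}^r\rho_\ell(r)\,\omega_\ell(\cA).
\end{equation}
\end{lem}

\begin{IEEEproof}
Let $\cB$, $n$ and $f$ be as in \eqref{eq:tau}. If $\cB\notin\Gamma$, then $\phi=d(\cA)$. Otherwise $f_0=f_1=0$ and $f_n=1$. Put $V_1=0$ and $V_k=\sum_{\ell=2}^k\omega_\ell(\cB)/\ell$. By \eqref{eq:count},
\begin{equation}\label{eq:fV}
f_k/k\le V_k .
\end{equation}
Let $a=\max_{k\ge1}f_k/k$, attained at $k^*$. Then $1/n\le a\le1/k^*$ and $V_{k^*}\ge a$. The numbers
\[
\theta_\ell=\frac{\min(V_\ell,a)-\min(V_{\ell-1},a)}{a},\qquad 2\le\ell\le k^*,
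\]
are nonnegative, sum to one, and satisfy $\ell a\theta_\ell\le\omega_\ell(\cB)$.

We claim that $f_k\le\sum_\ell\theta_\ell\,g^{\ell,a}_k$ for $k\ge1$. The right side equals $\min(1,ka)\min(V_k,a)/a$. If $ka\le1$, this is $k\min(V_k,a)\ge f_k$. If $ka>1$, then $k>k^*$ and it equals one.

The function $\tau$ is affine and decreasing in each coordinate. Jensen's inequality and Lemma~\ref{lem:profile} now give
\[
\frac1{\tau(f)}\le\sum_\ell\frac{\theta_\ell}{\tau(g^{\ell,a})}
\le d(\cA)+\sum_{\ell=2}^{n}\rho_\ell(r)\,c_\ell\,\omega_\ell(\cB).
\]
Finally, $c_\ell\,\omega_\ell(\cB)=\omega_\ell(\cA)$, since sets containing a holder have weight zero.
\end{IEEEproof}

To compare Lemmas~\ref{lem:storage} and~\ref{lem:rate}, define
\begin{equation}\label{eq:G}
G=\max_{2\le\ell\le N}\frac{\ell\,\E\rho_\ell(R)}{\E R}.
\end{equation}
This number depends only on the access model.

\begin{corol}\label{cor:bound}
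Consider a scheme of budget $m$ in which a file has $m_0$ holders on average. Then $m_0\le m$, and under symmetric access
\begin{equation}\label{eq:bound}
\mus\le\mu q\bigl(m_0+G\,(m-m_0)\bigr).
\end{equation}
\end{corol}

\begin{IEEEproof}
By symmetry, $\E\,d(\cA)=q\,d(\cN)$. Given $R=r\ge\ell$, the mean of $\omega_\ell(\cA)$ is $\omega_\ell(\cN)$. Thus Lemma~\ref{lem:rate} gives
\[
\E\,\phi(\Gamma_j,\cA)\le
q\Bigl(d^j(\cN)+GN\sum_{\ell=2}^N\frac{\omega^j_\ell(\cN)}{\ell}\Bigr).
\]
Sum over $j$ and apply Lemma~\ref{lem:storage}, which also gives $m_0\le m$.
\end{IEEEproof}

In words, a unit of storage beyond the replicas is worth at most $G$ replicas.

\section{Optimal Storage Allocation}\label{sec:optimal}

\subsection{Symmetric Access Models}
We now show that the constant $G$ cannot be lowered. For $2\le\ell\le N$, define a scheme $\mathcal C_\ell$ with one file $W_S$ for each $\ell$-set $S\subseteq\cN$. Split $W_S$ into $\ell$ equal pieces $U_{S,i}$, $i\in S$. Node $i$ stores every file $W_S$ with $i\notin S$, together with the single parity
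\[
\bigoplus_{S\ni i}U_{S,i}.
\]
Indexing data by subsets, so that one XOR serves many purposes, is familiar from coded caching \cite{maddahali2014} and coded distributed computing \cite{li2018}. The scheme uses
\[
M_\ell=\binom N\ell(N-\ell)+\frac N\ell
\]
units of storage.

\begin{lem}\label{lem:code}
Under symmetric access, the scheme $\mathcal C_\ell$ satisfies
\begin{equation}\label{eq:code}
\sum_S\E\,\phi(\Gamma_S,\cA)\ge qM_\ell+\E\rho_\ell(R)-\frac{\E R}{\ell}.
\end{equation}
\end{lem}

\begin{IEEEproof}
Every node outside $S$ is a holder of $W_S$. For $S'\ne S$, some node of $S$ lies outside $S'$ and stores $W_{S'}$. The nodes of $S$ can therefore cancel all other files from their parities, which leaves the $\ell$ pieces of $W_S$. Hence $S\in\Gamma_S$.

Let $|\cA|=r$. Enlarging a family cannot lower $\phi$, so $\phi(\Gamma_S,\cA)\ge|\cA\setminus S|$ for all $S$. For each of the $\binom r\ell$ sets $S\subseteq\cA$, we have the stronger bound
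\[
\phi(\Gamma_S,\cA)\ge\rho_\ell(r)=|\cA\setminus S|+\rho_\ell(r)\Big/\binom r\ell .
\]
Summing over $S$ and averaging gives at least $\binom N\ell(N-\ell)q+\E\rho_\ell(R)$, which is the right side of \eqref{eq:code}.
\end{IEEEproof}

Corollary~\ref{cor:bound} and Lemma~\ref{lem:code} lead to the main result.

\begin{theo}\label{thm:main}
Consider the DSS of Section~\ref{sec:model} with symmetric access.
\begin{enumerate}
\item If $G\le1$, then $\mus\le\mu mq$ for every $m$, every $K$, and every scheme of budget $m$.
\item If $G>1$ and $m$ is an integer with $2\le m\le N-1$, then there is $\delta>0$ such that, for all large $K$, some scheme of budget $m$ has $\mus\ge\mu(mq+\delta)$. It uses only replicas and XORs, and every file is recoverable from $\cN$.
\end{enumerate}
\end{theo}

\begin{IEEEproof}
The first part follows from \eqref{eq:bound}. For the second, let $\ell$ attain the maximum in \eqref{eq:G}. Call $\ell$ copies of $\mathcal C_\ell$, on disjoint sets of files, a group. A group holds $K_0=\ell\binom N\ell$ files in $M=\ell M_\ell$ units, and $M$ is an integer with $M\le NK_0$. Use $u=\lfloor K/(NK_0)\rfloor$ groups. Since $2\le m\le N-1$,
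\[
K-uK_0\le mK-uM\le N(K-uK_0).
\]
So the remaining budget can be spent exactly by giving each remaining file between $1$ and $N$ replicas. By Lemma~\ref{lem:code},
\[
\mus\ge\mu mq+\mu\,\frac uK\,(G-1)\,\E R ,
\]
and $u/K\to1/(NK_0)$ as $K\to\infty$.
\end{IEEEproof}

When $R$ is not too variable, only the scheme $\mathcal C_2$ has to be checked.

\begin{lem}\label{lem:two}
If $\operatorname{Var}R\le\E R$, then $G\le1$ if and only if \eqref{eq:criterion} holds.
\end{lem}

\begin{IEEEproof}
By \eqref{eq:rho}, $\rho_2(r)=r(r-1)/(r+1)$ for all $r\ge0$. Hence
\begin{equation}\label{eq:two}
2\rho_2(r)-r=\frac{r(r-3)}{r+1}=r-4+\frac4{r+1},
\end{equation}
so \eqref{eq:criterion} says that the term $\ell=2$ of \eqref{eq:G} is at most one. Assume this. The function in \eqref{eq:two} is convex, so Jensen's inequality gives $\E R\le3$.

For $\ell\ge3$, we claim that $\ell\rho_\ell(r)\le r(r-1)/3$. This is trivial for $r<\ell$. For $r=\ell$, it reads $(\ell-1)H_\ell\ge3$, which is true. For $r=\ell+1$, the left side equals $r$, and $r\ge4$. For $r\ge\ell+2$, we have $r\ge5$ and $\binom r\ell\ge10$, so
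\[
\ell\rho_\ell(r)\le\frac{10}9\Bigl\lfloor\frac{r^2}4\Bigr\rfloor\le\frac{r(r-1)}3 .
\]
The variance assumption means that $\E[R(R-1)]\le(\E R)^2$. Therefore $\ell\,\E\rho_\ell(R)\le(\E R)^2/3\le\E R$.
\end{IEEEproof}

The variance assumption cannot be dropped. Let $N=6$, and let $R$ be $1$ with probability $3/4$ and $6$ otherwise. Then \eqref{eq:criterion} holds, but the term $\ell=3$ of \eqref{eq:G} equals $20/19$.

\subsection{Fixed-Size Access Model}
Here $\operatorname{Var}R=0$, and \eqref{eq:criterion} reads $r\le3$. At the first value where it fails, we can also find the largest possible gain.

\begin{lem}\label{lem:four}
For $r=4$, every scheme of budget $m$ has $\mus\le\frac{36}{35}\mu mq$. For $N=4$, the scheme $\mathcal C_2$ attains equality, with $m=7/3$.
\end{lem}

\begin{IEEEproof}
For a monotone family and a $4$-set $\cA$, put
\[
\sigma=d(\cA)+4\sum_{\ell=2}^4\frac{\omega_\ell(\cA)}{\ell}.
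\]
By Lemma~\ref{lem:storage}, the mean of $\sigma$ over $\cA$ and the files is at most $mq$. So it suffices to show that $\phi\le\frac{36}{35}\sigma$. We may assume that the set $\cB$ of non-holders in $\cA$ is a recovery set, since otherwise $\phi=d(\cA)$. Then $d(\cA)\le2$.

If $d(\cA)=2$, then $(\phi,\sigma)=(\frac{12}5,\frac73)$. If $d(\cA)=1$, then $\cB$ contains $0$, $1$, $2$ or $3$ recovery pairs, and $(\phi,\sigma)$ is respectively $(\frac43,\frac43)$, $(\frac32,\frac32)$, $(\frac{12}7,\frac53)$ or $(2,2)$.

If $d(\cA)=0$, let $a=\max_kf_k/k\in[\frac14,\frac12]$. Then $f\le g^{2,a}$, and $\sigma\ge4a$ by \eqref{eq:fV}. At $a=\frac14,\frac13,\frac12$, the values of $1/\tau(g^{2,a})$ are $\frac{12}{13},\frac43,\frac{12}7$, each at most $4a$. Convexity between these points gives $\phi\le4a\le\sigma$.

For $N=4$, the scheme $\mathcal C_2$ stores six files in $14$ units and gives each a rate of at least $\frac{12}5\mu=\frac{36}{35}\cdot\frac73\mu$.
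\end{IEEEproof}

Theorem~\ref{thm:main} and Lemmas~\ref{lem:two} and~\ref{lem:four} give the following.

\begin{theo}\label{thm:fixed}
Under fixed-size access, replication is optimal at an integer budget $2\le m\le N-1$ if and only if $r\le3$. For $r=4$, the maximum of $\mus/(\mu mq)$ over all $N$, all real budgets and all schemes is $36/35$.
\end{theo}

As a numerical example, for $r=1,\ldots,6$ the constant $G$ equals $0$, $\frac23$, $1$, $\frac65$, $\frac43$ and $\frac{30}{19}$. These values do not depend on $N$. Four accessed nodes are thus enough for mixing to help, however small a fraction of the system they form.

\subsection{Probabilistic Access Model}
Here $\operatorname{Var}R=Np(1-p)\le\E R$, so Lemma~\ref{lem:two} applies again. For $N\le3$, condition \eqref{eq:criterion} always holds. The next lemma solves it for larger $N$.

\begin{lem}\label{lem:root}
For $N\ge4$, the equation
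\begin{equation}\label{eq:pN}
N(1-p)+\frac{4\,(1-p^{N+1})}{(N+1)(1-p)}=4
\end{equation}
has a unique root $p_N\in(0,1)$, and \eqref{eq:criterion} holds if and only if $p\ge p_N$. As $N\to\infty$, $N(1-p_N)$ tends to the root $\lambda^*=2.5569\ldots$ of $\lambda=2+2e^{-\lambda/2}$.
\end{lem}

\begin{IEEEproof}
For binomial $R$,
\[
\E\frac1{R+1}=\frac{1-p^{N+1}}{(N+1)(1-p)} .
\]
By \eqref{eq:two}, the expectation in \eqref{eq:criterion} is the left side of \eqref{eq:pN} minus $4$. It is positive at $p=0$. For $p>0$, put $y=(1-p)/p$. The expectation then equals
\[
p^N\sum_{r=1}^N\binom Nr\frac{r(r-3)}{r+1}\,y^r .
\]
After division by $y^3$, every nonzero term of the sum is increasing in $y$, and the total runs from $-\infty$ to $+\infty$. This proves the first statement.

For fixed $\lambda>0$ and $1-p=\lambda/N$, the expectation tends to $\bigl((\lambda-2)^2-4e^{-\lambda}\bigr)/\lambda$. Since $2-\lambda<2e^{-\lambda/2}$, this limit is negative for $\lambda<\lambda^*$ and positive for $\lambda>\lambda^*$. The second statement follows.
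\end{IEEEproof}

Combining Theorem~\ref{thm:main} with Lemmas~\ref{lem:two} and~\ref{lem:root} settles this model.

\begin{theo}\label{thm:prob}
Under probabilistic access with $N\ge4$, replication is optimal at an integer budget $2\le m\le N-1$ if and only if $p\ge p_N$.
\end{theo}

Table~\ref{tab:p} lists some values of the threshold. In a DSS with $30$ nodes, the size used in the examples of \cite{noori2016}, coding across sufficiently many files beats replication even when $90\%$ of the access attempts fail. When $92\%$ fail, no scheme does.

\begin{table}[t]
\centering
\caption{Thresholds for the probabilistic access model}
\label{tab:p}
\begin{tabular}{c|ccccc}
$N$ & $4$ & $5$ & $10$ & $30$ & $\to\infty$\\ \hline
$p_N$ & $0.276$ & $0.434$ & $0.731$ & $0.913$ & $\to1$\\
$N(1-p_N)$ & $2.90$ & $2.83$ & $2.69$ & $2.60$ & $\to2.557$
\end{tabular}
\end{table}

\section{Conclusion}\label{sec:conc}
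We determined when the optimality of replication for the average service rate survives coding across files. For independent, equally large and equally popular files with exponential waiting times, the answer under any symmetric access model is decided by the schemes $\mathcal C_2,\ldots,\mathcal C_N$. Under fixed-size and probabilistic access, it is decided by $\mathcal C_2$ alone. Beyond the threshold, Corollary~\ref{cor:bound} limits the gain, but we found its largest value only for $r=4$. Its value in other cases, the number of files needed to obtain a gain, and the effect of unequal popularity, other waiting times and queueing are not settled here.

\end{document}
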